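# Necessity of the Three-Point Inequality for Separable Auxiliary Principle Methods Whose Metric Varies along a Line

Claude

*Autonomous unpublished manuscript*

We determine which block-separable auxiliary terms make the proximal form of the auxiliary principle converge for all solvable, strongly monotone generalized mixed equilibrium problems. We assume that, on some line segment, the term is $C^2$ and its metric is positive and nonconstant. Convergence for every number of blocks and all step sizes bounded away from zero is then equivalent to the three-point inequality of Auslender and Teboulle. If this inequality fails, the method has a periodic orbit, with periodic step sizes, on a Lipschitz strongly monotone variational inequality. If the term is also continuous and defined on a whole Hilbert space, convergence with a constant step size already forces it to be a Bregman term.

## 1. Introduction

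Equilibrium problems include variational inequalities, complementarity problems, and Nash games [1]. A standard way to solve them is the auxiliary principle [2, 3], which replaces the problem by a sequence of regularized ones. The regularizing term can be adapted to the constraints, and it is usually taken to be separable. It is natural to ask which terms lead to a convergent method.

Let $H$ be a real Hilbert space, $X\subset H$ a nonempty convex set, and $C\subset X^N$ a nonempty convex set. Let $T:C\to 2^{H^N}$, $\Phi:H^N\times C\times C\to\mathbb R$, and $\varphi:C\times C\to\mathbb R$. The generalized mixed equilibrium problem (GMEP) of Zeng, Huang, and Zhao [4] asks for $u\in C$ and $w\in T(u)$ with
$$\Phi(w,u,v)+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall v\in C. \tag{1.1}$$
By an *auxiliary term* we mean any mapping $D:X\times X\to H$ with $D(x,x)=0$. It acts on $X^N\times X^N$ block by block. The auxiliary problem at $x\in C$ with step size $r>0$ asks for $u\in C$ and $w\in T(u)$ with
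$$\Phi(w,u,v)+\varphi(v,u)-\varphi(u,u)+\frac1r\langle D(u,x),v-u\rangle\ge0,\quad\forall v\in C. \tag{1.2}$$

The viscosity scheme of [4] uses the term $\langle\kappa'(u)-\kappa'(x),\eta(v,u)\rangle$, under a restriction on the constants which, for $\eta(v,u)=v-u$, admits only quadratic $\kappa$. Convergence theorems are also known for Bregman terms $\kappa'(u)-\kappa'(x)$ [5], for certain $\phi$-divergences [6, 7], and for logarithmic-quadratic and related terms [8, 9]. Auslender and Teboulle [10, 11] based a general theory on the *three-point inequality*: there is $V:X\times X\to[0,\infty)$, with $V(p,p)=0$, such that
$$\langle D(u,x),p-u\rangle\le V(p,x)-V(p,u),\quad\forall p,u,x\in X. \tag{1.3}$$

To our knowledge, (1.3) has been known only as a sufficient condition. The closest converse is due to Alvarez, Bolte, and Brahic [12]. They showed that the fields $x\mapsto x-p$ are all gradients for a Riemannian metric exactly when the metric is a Hessian; see [13] for the consequences in monotone games. That theorem characterizes a particular family of Lyapunov functions rather than convergence. It also sees only the derivative of $D$ on the diagonal, which is the same for all normalized $\phi$-divergences.

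The purpose of this paper is to prove that (1.3) is necessary, under the condition (D1) below, which concerns a single line segment. If (1.3) fails, then the method has a periodic orbit on a strongly monotone problem, for some $N$ and some periodic step sizes (Theorem 3.2). If $X=H$ and $D$ is continuous and satisfies (D1), then constant step sizes suffice, and only Bregman terms avoid such orbits (Theorem 3.3). It follows that, for $C^3$ kernels with $\phi'(1)=0$ and $\phi''(1)=1$, the classical assumption $1-1/t\le\phi'(t)\le\log t$ describes exactly the $\phi$-divergences that converge in all dimensions and for all step sizes bounded away from zero. We give no bound on $N$, and we do not treat the fixed point constraints of [4].

Constructing periodic orbits by interpolation and by averaging over cyclic shifts is an idea used for the heavy-ball method in [14]. Passing to many copies of a linear system to show that a stability test is exact appears in [15]. Our additional tool is a transfer from a frequency to its double, modeled on second-harmonic generation in nonlinear waves.

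## 2. Preliminaries

We call GMEP (1.1) *strongly monotone* if there is $\gamma>0$ such that, for all $u,v\in C$, $w\in T(u)$, and $\widetilde w\in T(v)$,
$$\begin{gathered}\Phi(w,u,v)+\Phi(\widetilde w,v,u)\le-\gamma\|u-v\|^2,\\ \varphi(u,v)+\varphi(v,u)\le\varphi(u,u)+\varphi(v,v).\end{gathered} \tag{2.1}$$
The variational inequality for a strongly monotone operator $A$ is the case $T=A$, $\Phi(w,u,v)=\langle w,v-u\rangle$, $\varphi=0$.

We shall use the following condition.

**(D1)** There are $q\in X$, $e\in H$, and an open interval $I\ni0$ with $q+Ie\subset X$ such that
$$d(u,x):=\langle D(q+ue,q+xe),e\rangle$$
is $C^2$ on $I\times I$, and the *metric* $g(t):=\partial_1d(t,t)$ is positive and nonconstant on $I$.

After moving $q$, we may assume that $g'(0)\ne0$. Note that $\partial_2d(t,t)=-g(t)$.

A *loop* of period $P$ is a sequence indexed by $\mathbb Z/P\mathbb Z$. A *cycle* for $D$ is a loop $\{x_n\}$ of $P\ge2$ distinct points in some $X^N$ such that
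$$A(x_n)+\frac1{r_n}D(x_n,x_{n-1})=0,\quad\forall n, \tag{2.2}$$
for some $P$-periodic $r_n>0$ and some Lipschitz, strongly monotone $A:H^N\to H^N$.

**Lemma 2.1** (Kirszbraun–Valentine, see [16]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

The next proof follows Rockafellar's construction of a potential for a cyclically monotone operator [17].

**Lemma 2.2.** *The three-point inequality holds if and only if, for every loop $\{x_n\}$ in $X$ and every $p\in X$,*
$$\sum_n\langle D(x_n,x_{n-1}),x_n-p\rangle\ge0. \tag{2.3}$$

*Proof.* Summing (1.3) gives (2.3). Conversely, let $V(p,x)$ be the infimum of $\sum_{n=1}^k\langle D(x_n,x_{n-1}),x_n-p\rangle$ over all finite paths with $x_0=p$ and $x_k=x$. A final step to $p$ closes such a path and adds zero to the sum. Hence $V\ge0$ and $V(p,p)=0$. Appending a step from $x$ to $u$ gives (1.3). □

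To a loop $\{x_n\}$ in $X$ we attach the matrix
$$a_{nk}=\langle D(x_n,x_{n-1}),x_n-x_k\rangle.$$
Let $\mathcal K_P$ be the closed convex cone generated by the matrices of all loops of period $P$.

**Lemma 2.3.** (a) *If $P\ge2$, $a\in\mathcal K_P$, and $\rho_n>0$ satisfy*
$$\rho_na_{nk}+\rho_ka_{kn}<0,\quad\forall n\ne k, \tag{2.4}$$
*then $D$ has a cycle with $r_n=1/\rho_n$.*

(b) *Under* (D1), *$\mathcal K_P$ contains the matrix $\langle y_n-y_{n-1},y_n-y_k\rangle$ of every loop $\{y_n\}$ of period $P$ in any real Hilbert space.*

*Proof.* (a) The inequalities (2.4) are strict and finite in number. By approximation and scaling, we may assume that $a$ is a combination of matrices of loops with positive integer coefficients. Use these loops, with multiplicity, as the blocks of a loop $\{x_n\}$ in $X^N$. With $w_n=-\rho_nD(x_n,x_{n-1})$, (2.4) becomes
$$\langle w_n-w_k,x_n-x_k\rangle>0,\quad\forall n\ne k. \tag{2.5}$$
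Thus the points are distinct, and $x_n\mapsto x_n-\epsilon w_n$ is a strict contraction for small $\epsilon>0$. Extend it to a strict contraction $Q$ by Lemma 2.1, and set $A(x)=(x-Qx)/\epsilon$.

(b) For a real loop $\{y_n\}$, divide the matrix of $\{q+hy_ne\}$ by $g(0)h^2$ and let $h\to0$. In general, add up the coordinates in an orthonormal basis of the span of the $y_n$. □

For the rest of this section we assume (D1). Write $c_\omega(\tau)=1-\cos\omega\tau$, and let $\operatorname{av}$ denote the mean over $\theta\in[0,2\pi]$. Put
$$\zeta_0(\theta)=h(\sin\theta+\sin2\theta),\qquad\psi_0=g(\zeta_0)\zeta_0'.$$
Then
$$2\zeta_0(\theta)-\zeta_0(\theta+\omega\tau)-\zeta_0(\theta-\omega\tau)=2h\bigl(c_\omega(\tau)\sin\theta+c_{2\omega}(\tau)\sin2\theta\bigr). \tag{2.6}$$
Since $\psi_0\zeta_0$ is the derivative of a periodic function,
$$b:=2h\operatorname{av}(\psi_0\sin\theta)=-2h\operatorname{av}(\psi_0\sin2\theta). \tag{2.7}$$
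We have $\operatorname{av}(\zeta_0'\sin\theta)=0$ and $\operatorname{av}(\zeta_0\zeta_0'\sin\theta)=-h^2/4$, so $b=-g'(0)h^3/2+o(h^3)$. We fix a small $h$, of suitable sign, such that $b>0$ and $\zeta_0$ takes values in $I$.

Fix also an even $\beta\in C^\infty(\mathbb R)$ with support $[-1/2,1/2]$, with $\|\beta\|_2=1$, and with $\beta'<0$ on $(0,1/2)$. Put
$$Y(t)=\beta(\cdot-t)\in L^2(\mathbb R),\qquad R=\beta*\beta,\qquad\Gamma=1-R.$$
Then $\langle Y(t),Y(s)\rangle=R(s-t)$. The function $R$ is even and supported in $[-1,1]$, with $R'<0$ on $(0,1)$ and $R''(0)<0$. In particular, $\Gamma(\tau)$ is comparable to $\min\{\tau^2,1\}$.

For $\zeta\in C_c^\infty(\mathbb R)$ with values in $I$, put $\psi=g(\zeta)\zeta'$ and
$$K_\zeta(\tau)=\int_{\mathbb R}\psi(\theta)\bigl(\zeta(\theta)-\zeta(\theta+\tau)\bigr)\,d\theta.$$
This function is smooth and vanishes at $0$. It has compact support because $\int\psi\zeta=0$.

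**Lemma 2.4.** *For every $\delta>0$ there is a finite sum*
$$K(\tau)=k_0R'(\tau/W)+\sum_{i\ge1}k_iK_{\zeta_i}(\tau), \tag{2.8}$$
*with $k_i\ge0$, $W\ge1$, and $\operatorname{supp}\zeta_i\subset[-W/4,W/4]$, such that*
$$K(\tau)\le0,\qquad K(\tau)+K(-\tau)\le\tau R'(\tau)+\delta\Gamma(\tau),\quad\forall\tau\ge0. \tag{2.9}$$

*Proof.* Put
$$M_\zeta(\tau)=K_\zeta(\tau)+K_\zeta(-\tau)=\int\bigl(\psi(\theta+\tau)-\psi(\theta)\bigr)\bigl(\zeta(\theta+\tau)-\zeta(\theta)\bigr)\,d\theta.$$
Replacing $\zeta(\theta)$ by $\zeta(-\theta)$ changes the sign of $M_\zeta$. Hence the nonnegative combinations of the functions $M_\zeta/\Gamma$ form a linear subspace of $C_0[0,\infty)$. Here and below, quotients are extended to $0$ by continuity. We claim that $\tau R'/\Gamma$ lies in the closure of this subspace.

Let $\nu$ be a finite signed measure annihilating the subspace. Take $\zeta(\theta)=\chi_L(\theta)\zeta_0(\omega\theta)$, where $0\le\chi_L\le1$, $\chi_L=1$ on $[-L,L]$, $\chi_L=0$ outside $[-L-1,L+1]$, and $\chi_L',\chi_L''$ are bounded uniformly in $L$. The functions $M_\zeta/(2L\Gamma)$ are uniformly bounded. By (2.6) and (2.7), they converge at every point of $[0,\infty)$ to $\omega b(c_\omega-c_{2\omega})/\Gamma$ as $L\to\infty$. Therefore
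$$F(\omega):=\int\frac{c_\omega}{\Gamma}\,d\nu\quad\text{satisfies}\quad F(2\omega)=F(\omega).$$
Dominated convergence gives $F(0+)=0$, so $F=0$.

The function $\tau R'(\tau)$ is even, smooth, compactly supported, and zero at $0$. By Fourier inversion, it is an integral of the $c_\omega$ against a rapidly decreasing function of $\omega$. Thus $\nu$ annihilates $\tau R'/\Gamma$, and the Hahn–Banach theorem proves the claim.

This gives the second inequality in (2.9). Choose $W$ according to the supports of the $\zeta_i$. The sum over $i\ge1$ is $O(\tau)$ and vanishes for $\tau\ge W/2$, while $R'(\tau/W)\le-c\tau$ on $[0,W/2]$ for some $c>0$. A large $k_0$ therefore gives the first inequality. It does not affect the second, since $R'$ is odd. □

For constant step sizes we need a discrete counterpart. Let $\mathcal M_P$ be the convex cone of functions $Z$ on $\mathbb Z/P\mathbb Z$ such that $a_{nk}+a_{kn}=Z(k-n)$ for some $a\in\mathcal K_P$. Adding the matrices of all shifts of a loop $x=\{x_n\}$ shows that $\mathcal M_P$ contains
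$$Z_x(\tau)=\sum_n\langle D(x_n,x_{n-1}),2x_n-x_{n+\tau}-x_{n-\tau}\rangle. \tag{2.10}$$
By Lemma 2.3(a), if some $Z\in\mathcal M_P$, $P\ge2$, is negative at every $\tau\ne0$, then $D$ has a cycle with $r_n\equiv1$.

**Lemma 2.5.** *There is $\Theta>0$ with the following property. For every $L\ge1$ there are arbitrarily large $P$ and $Z\in\mathcal M_P$ such that $Z\le\Theta$ everywhere and $Z(\tau)\le-1$ for $1\le\tau\le L$.*

*Proof.* For $\omega\in(2\pi/P)\mathbb Z$, average over $\theta$ the matrices of the loops $\{q+\zeta_0(\omega n+\theta)e\}$. Since
$$d(\zeta_0(\theta),\zeta_0(\theta-\omega))=\omega\psi_0(\theta)+O(\omega^2),$$
(2.6) and (2.7) show that $\mathcal M_P$ contains $(b\omega+O(\omega^2))c_\omega-(b\omega+O(\omega^2))c_{2\omega}$, with coefficients independent of $\tau$. Hence there are $\omega_0,b_0>0$, independent of $P$, such that for $0<\omega\le\omega_0$ some element of $\mathcal M_P$ is at most $\exp(b_0\omega)c_\omega-c_{2\omega}$.

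Combine these elements for the frequencies $\omega/2,\dots,\omega/2^j$ so that the intermediate terms of the bounds cancel. If $\omega/2^j\in(2\pi/P)\mathbb Z$, we obtain an element which is at most
$$\exp(b_0\omega_0)\,c_{\omega/2^j}-c_\omega. \tag{2.11}$$
There is $b_1>0$ such that
$$\frac1{\omega_0}\int_0^{\omega_0}c_\omega(\tau)\,d\omega=1-\frac{\sin\omega_0\tau}{\omega_0\tau}\ge3b_1,\quad\forall\tau\ge1.$$
Choose finitely many rational multiples of $2\pi$ in $(0,\omega_0]$ over which the mean of $c_\omega$ is at least $2b_1$ on $\{1,\dots,L\}$. Choose $j$ so large that the first term of (2.11) is at most $b_1$ there. Let $P$ be any large common period of the frequencies involved. Averaging (2.11) and dividing by $b_1$ proves the lemma, with $\Theta=2\exp(b_0\omega_0)/b_1$. □

## 3. Iterative algorithm and convergence theorems

*Algorithm 3.1.* Given $x_0\in C$ and step sizes $r_n>0$, let $x_n$ be a solution $u$ of (1.2) with $x=x_{n-1}$ and $r=r_n$, for $n=1,2,\dots$.

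Our statements concern every sequence generated in this way, so no solvability assumption on (1.2) is needed.

**Theorem 3.2.** *Let $D$ be an auxiliary term on $X$ satisfying* (D1). *The following are equivalent.*

(i) *For every $N$, every solvable, strongly monotone GMEP on a convex set $C\subset X^N$, and all step sizes with $\inf_nr_n>0$, every sequence generated by Algorithm 3.1 converges strongly to the solution.*

(ii) *$D$ has no cycle.*

(iii) *$D$ satisfies the three-point inequality* (1.3).

*Proof.* Assume (iii), and extend $V$ to $X^N$ by summing over the blocks. Let $p$ solve (1.1). Put $v=p$ in (1.2) and $v=x_n$ in (1.1), and add. By (2.1),
$$\gamma r_n\|x_n-p\|^2\le\langle D(x_n,x_{n-1}),p-x_n\rangle\le V(p,x_{n-1})-V(p,x_n). \tag{3.1}$$
Summing gives (i).

A cycle is a nonconvergent sequence generated by Algorithm 3.1 for the variational inequality of $A$ on the convex hull of the cycle. This problem is solvable, so (i) implies (ii).

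It remains to construct a cycle when (iii) fails. By Lemma 2.2, some loop violates (2.3) for some $p$. Start at $p$, go round that loop sufficiently often, and return to $p$. This gives points $p=p_0,p_1,\dots,p_J=p$ with $\sum_jf_j<0$, where
$$d_j=D(p_j,p_{j-1}),\qquad f_j=\langle d_j,p_j-p\rangle.$$
Fix $\epsilon>0$ so small that
$$\mu:=-\sum_{j=1}^J\Bigl(f_j+\frac32\epsilon^2\Bigr)>0.$$

We shall add further components to this path so that (2.4) holds. While the path is traversed, the weights $\rho$ decrease quickly, and one added component stores the gain $\mu$. Afterwards the weights return slowly to their initial value, and the stored gain pays for this through Lemma 2.4. We work first with a continuous parameter. The letter $c$ denotes positive constants.

**Step 1: a curve with jumps.** Put $t_j=j/(2J+2)$ for $0\le j\le J+1$, and $I_j=(t_j,t_{j+1}]$. For $1\le j\le J$, insert into $\mathbb R$ an extra point $t_j^+$ immediately after $t_j$. In arithmetic expressions it counts as $t_j$. We call the elements of the resulting ordered set *sites*. They are divided into the consecutive *pieces*
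$$(-\infty,0],\ I_0,\ \{t_1^+\},\ I_1,\ \dots,\ \{t_J^+\},\ I_J,\ (1/2,\infty).$$
All pieces except the first and last form the *window*.

Let $x(t)=p_j$ on $I_j$ and at $t_j^+$, and let $x(t)=p$ outside the window. We next choose $z=(z_1,\dots,z_J)$, equal to zero outside the window. In the window, $z_j$ is a smooth function on $[0,1/2]$, to which $\epsilon$ is added from $t_j^+$ onwards. We require
$$\begin{gathered}z_j(0)=z_j(1/2)=0,\qquad\epsilon z_j(t_j^+)=-f_j-\epsilon^2,\\ \dot z_j(t_j)=1,\qquad\dot z_j>0\ \text{ on }[t_j,t_{j+1}],\\ \epsilon z_j(s)\ge-\langle d_j,x(s)-p\rangle\ \text{ at all sites }s\text{ after }t_{j+1}.\end{gathered} \tag{3.2}$$
These requirements can be met. For $j<J$, let $z_j$ rise on $I_j$ to a large value, stay large until $t_J$, and descend to zero on $I_J$, where $x=p$. For $j=J$, we have $f_J=0$, so $z_J$ rises on $I_J$ from $-\epsilon$ to $0$.

Accounting for the jumps of $\|z\|^2/2$, we find
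$$\int_0^{1/2}\langle\dot z,z\rangle\,dt=-\sum_j\Bigl(\epsilon z_j(t_j^+)-\frac{\epsilon^2}2\Bigr)=-\mu.$$
For a large number $E$, define a continuous positive function $m$, constant on each side of the window, by
$$m(0)^2=E,\qquad m\dot m+\langle\dot z,z\rangle=-\mu\ \text{ on each }I_j. \tag{3.3}$$
Then $m(1/2)^2=E+\mu$. Moreover, $m=\sqrt E+O(E^{-1/2})$, and $\dot m,\ddot m=O(E^{-1/2})$ on each $I_j$.

Put $y=mY$ and $\xi=(x,z,y)$. Define
$$v(t)=(0,\dot z(t),\dot y(t))\ \text{ for real }t,\qquad v(t_j^+)=(d_j,\epsilon e_j,0),$$
where derivatives are taken from the left and $e_j$ is the $j$th unit vector of $\mathbb R^J$. Let
$$a(t,s)=\langle v(t),\xi(t)-\xi(s)\rangle.$$
For real $t$ and any site $s$, writing arguments as subscripts,
$$a(t,s)=\langle\dot z_t,z_t-z_s\rangle+\dot m_t\bigl(m_t-m_sR(s-t)\bigr)+m_tm_sR'(s-t). \tag{3.4}$$
At the extra sites,
$$a(t_j^+,s)=-\epsilon^2-\langle d_j,x(s)-p\rangle-\epsilon z_j(s). \tag{3.5}$$

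**Step 2: decreasing weights.** For a site $t$ before a site $s$, put $\tau=s-t$. Let $\chi=1$ if some $t_j^+$ comes after $t$ and not after $s$, and let $\chi=0$ otherwise. Put $S=\min\{\tau,1\}+\chi$. For fixed $E$,
$$\|\xi(t)-\xi(s)\|=O(S),\qquad a(s,t)=O(S). \tag{3.6}$$
We claim that, for large $E$, whenever at least one of $t,s$ lies in the window,
$$a(t,s)\le0,\qquad\min\{a(t,s),\ a(t,s)+a(s,t)\}\le-cS. \tag{3.7}$$

The products $\dot m_tm_s$ are bounded uniformly for large $E$. Fix $\tau_0\in(1/2,1)$ such that all of them satisfy $|\dot m_tm_s|R(\tau_0)\le\mu/2$. There are three cases.

(a) Let $t=t_j^+$. By (3.2) and (3.5), $a(t,s)\le-c\tau$ for $s\in I_j$, where $\chi=0$. For later $s$, we have $a(t,s)\le-\epsilon^2$.

(b) Let $t$ be real and in the window. If $\tau\ge\tau_0$, then $z_s=0$, and (3.3) and (3.4) give $a(t,s)\le-\mu/2$. Suppose that $\tau\le\tau_0$. For each jump between $t$ and $s$, we have $\dot z_j(t)=1+O(\tau)$. The three terms of (3.4) are therefore at most $-\epsilon\chi+O(\tau)$, $O(\tau)$, and $-cE\tau$, with constants independent of $E$. Thus $a(t,s)\le-cS$ for large $E$.

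(c) Let $t\le0$, with $s$ in the window. Then $a(t,s)=m_tm_sR'(\tau)\le0$. For $\tau\le\tau_0$ this is at most $-cS$, because $\chi=1$ implies $\tau\ge t_1$. For $\tau\ge\tau_0$ and real $s$,
$$a(t,s)+a(s,t)=-\mu-\dot m_sm_tR(\tau)\le-\mu/2.$$
For $s=t_j^+$, we have $a(s,t)=-\epsilon^2$. This proves (3.7).

Number the pieces $i=0,1,\dots$ in order. For $\Lambda>2$, put $\rho(t)=\Lambda^{-i}\exp(-t)$ on the $i$th piece if it lies in the window, and $\rho(t)=\Lambda^{-i}$ otherwise. Define
$$\Pi(t,s)=\rho_ta(t,s)+\rho_sa(s,t).$$
If $t<s$ lie in the same $I_j$, which is the $i$th piece, then
$$\begin{aligned}\Pi(t,s)={}&\langle\rho_t\dot z_t-\rho_s\dot z_s,z_t-z_s\rangle+(\rho_t\dot m_t-\rho_s\dot m_s)(m_t-m_s)\\&+\Gamma(\tau)(\rho_t\dot m_tm_s+\rho_s\dot m_sm_t)+(\rho_t-\rho_s)m_tm_sR'(\tau)\\ \le{}&\Lambda^{-i}\bigl(O(1)-cE\bigr)\tau^2,\end{aligned}$$
with constants independent of $E$ and $\Lambda$. Fix $E$ so large that the last bracket is negative, (3.7) holds, and
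$$E\ge\mu,\qquad\sigma:=\sqrt{E+\mu}-\sqrt E\le\tfrac12\sqrt E\,\Gamma(1/2). \tag{3.8}$$
In different pieces, $\rho_t/\rho_s\ge\Lambda/2$. By (3.6) and (3.7), we can now fix $\Lambda$ so large that, whenever at least one site lies in the window,
$$\Pi(t,s)\le\begin{cases}-c\tau^2&\text{in the same piece},\\-cS&\text{in different pieces}.\end{cases} \tag{3.9}$$
The weight is $1$ before the window. Denote its value after the window by $\rho_*=\exp(-\lambda)$, where $\lambda>0$.

**Step 3: closing the curve.** Take $K$ and $W$ from Lemma 2.4 with
$$\delta=\frac{\sigma\rho_*\sqrt E}{4E\lambda}. \tag{3.10}$$
For a large integer $L>4W$, replace the two unbounded pieces by one *outer arc* $(1/2,L+1/2]$, and identify $L+1/2$ with $0$. On this arc let
$$m(t)=\sqrt{E+\mu}-\frac{\sigma(t-1/2)}L,\qquad\rho(t)=\rho_*\exp\frac{\lambda(t-1/2)}L.$$
Thus $m$ returns to $\sqrt E$ and $\rho$ returns to $1$. We regard $Y(t)$ as a function on the resulting circle. Sites are now compared along the shorter arc between them, whose length is $\tau$.

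Put $k=2E\lambda/L$. We add two kinds of components, corresponding to the terms of (2.8):

- For each $i\ge1$ and each $\theta$ on the circle, add the curve $q+\zeta_i(t+\theta)e$ with weight $kk_i\,d\theta$. Its scalar position is $\zeta_i(t+\theta)$, and its component of $v$ is $(g(\zeta_i)\zeta_i')(t+\theta)$.
- Add a Hilbert space curve with inner products $kk_0WR((s-t)/W)$, obtained by translating a multiple of $\beta(\cdot/W)$. Its component of $v$ is its derivative.

These components have no jumps, and their part of $v(t_j^+)$ is zero. Together they add $kK(s-t)$ to $a(t,s)$ for real $t$. We show that $\Pi$ is negative for all pairs of distinct sites when $L$ is large.

First let $\tau\ge W$. Then $a(t,s)$ equals $-\mu$ if $t$ is real and in the window, $-\epsilon^2$ if $t=t_j^+$, and $-\sigma m_t/L$ if $t$ is on the outer arc. The same applies to $a(s,t)$. Hence $\Pi(t,s)\le-c/L$.

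Next let $\tau<W$, with at least one site in the window. Compared with Step 2, $\rho$ and the old components of $v$ change by $O(1/L)$, and the old components of $\xi(t)-\xi(s)$ change by $O(\tau/L)$. Also $K(\pm\tau)=O(\tau)$ and $K(\tau)+K(-\tau)=O(\tau^2)$. Thus $\Pi$ changes by $O(S/L)$, and by $O(\tau^2/L)$ within one piece. So (3.9) persists.

Finally let $\tau<W$, with both sites on the outer arc. Then $\Pi=\Pi_1+\Pi_2$, where
$$\begin{aligned}\Pi_1&=-\frac\sigma L\bigl[\rho_t(m_t-m_sR(\tau))+\rho_s(m_s-m_tR(\tau))\bigr],\\ \Pi_2&=(\rho_t-\rho_s)\bigl(m_tm_sR'(\tau)+kK(\tau)\bigr)+k\rho_s\bigl(K(\tau)+K(-\tau)\bigr).\end{aligned}$$

Suppose that the window lies between $t$ and $s$. Then $\tau\ge1/2$ and, for large $L$, $\rho_t>\rho_s$. By (3.8), both differences in $\Pi_1$ are at least $\sqrt E\,\Gamma(\tau)-\sigma\ge\frac12\sqrt E\,\Gamma(\tau)$. By (2.9), $\Pi_2\le k\delta\Gamma(\tau)$.

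Suppose instead that the window does not lie between them. The bracket in $\Pi_1$ equals
$$\Gamma(\tau)(\rho_tm_s+\rho_sm_t)+(\rho_t-\rho_s)(m_t-m_s)\ge2\rho_*\sqrt E\,\Gamma(\tau)-O(\tau^2/L^2).$$
Moreover, $0\le\rho_s-\rho_t\le\rho_s\lambda\tau/L$ and $m_tm_s\le2E$. Therefore
$$(\rho_t-\rho_s)m_tm_sR'(\tau)\le-k\rho_s\tau R'(\tau).$$
The right-hand side cancels the term $\tau R'(\tau)$ supplied by (2.9), and we obtain $\Pi_2\le k\delta\Gamma(\tau)+O(\tau^2/L^2)$.

In both cases, (3.10) gives, for large $L$,
$$\Pi(t,s)\le\Bigl(-\frac{\sigma\rho_*\sqrt E}{2L}+O(L^{-2})\Bigr)\Gamma(\tau).$$
Fix $L$ sufficiently large. Then (3.9), with a smaller $c$, holds for all pairs of distinct sites on the circle.

**Step 4: discretization.** Let $\hbar=1/((2J+2)l)$, where $l$ is a large integer. Keep the multiples of $\hbar$ and the sites $t_j^+$, in cyclic order, and let $P$ be their number. Sampling each component gives a loop.

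For $x$ and the curves $q+\zeta_i(t+\theta)e$, take the matrices defined by $D$. For the other components, take the matrices of Lemma 2.3(b). Their sum, with the integrations prescribed in Step 3, belongs to $\mathcal K_P$. Give a real site $t$ the weight $\rho(t)/\hbar$, and give $t_j^+$ the weight $\rho(t_j^+)$.

The expression in (2.4) is now $\langle\rho_tv_\hbar(t)-\rho_sv_\hbar(s),\xi(t)-\xi(s)\rangle$, where $\xi$ includes the added components. Here $v_\hbar(t_j^+)=v(t_j^+)$. At real sites, the nonzero components of $v_\hbar$ are backward difference quotients or are of the form
$$\hbar^{-1}d\bigl(\zeta_i(t+\theta),\zeta_i(t+\theta-\hbar)\bigr).$$
The predecessor of a real site carries the value at $t-\hbar$ of the smooth extension of $\xi$ from the piece containing $t$. Since $d$ is $C^2$, it follows that $v_\hbar\to v$ in $C^1$ on each piece, uniformly in $\theta$.

The error in $\Pi$ is therefore $o(1)\tau^2$ within one piece and $o(1)S$ between different pieces. By (3.9), the inequalities (2.4) hold for large $l$. Lemma 2.3(a) provides a cycle. This completes the proof. □

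When $X$ is unbounded, part of the conclusion needs no variation of the step size.

**Theorem 3.3.** *Let $D$ satisfy* (D1), *and suppose that $D$ has no cycle with $r_n\equiv1$.*

(a) *If $X+t\bar e\subset X$ for all $t\ge0$, then $\sum_n\langle D(x_n,x_{n-1}),\bar e\rangle\le0$ for every loop in $X$.*

(b) *If $X=H$ and $D$ is continuous, then $D(u,x)=\kappa'(u)-\kappa'(x)$ for a convex $C^1$ function $\kappa$. Conversely, every term of this form has property* (i) *of Theorem 3.2.*

*Proof.* (a) Suppose that a loop $\{p_j\}$ of period $J$ violates the conclusion. Put $d_j=D(p_j,p_{j-1})$ and $b_2=\max_{i,j}|\langle d_j,p_j-p_i\rangle|$. With $\Theta$ from Lemma 2.5, choose $p=p_0+t\bar e$ so far away that
$$\mu:=-\frac1J\sum_j\langle d_j,p_j-p\rangle>(b_2+1)(1+\Theta).$$
For $P>4L$, define a loop by $x_n=p_n$ for $0\le n\le L$ and $x_n=p$ for $L<n<P$.

Let $1\le\tau\le P/2$. For each choice of sign, the indices $n\in[1,L]$ for which $n\pm\tau$ falls outside $[0,L]$ form a run of $\min\{\tau,L\}+O(1)$ consecutive integers. Over this run, the sum of $\langle d_n,x_n-x_{n\pm\tau}\rangle$ is $-\mu\min\{\tau,L\}+O(1)$. Every other index in $[1,L]$ contributes at most $b_2$. Only two further steps of the loop are nontrivial. Hence
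$$Z_x(\tau)\le2b_2L-2\mu\min\{\tau,L\}+O(1),$$
where the error is bounded independently of $L$, $P$, and $\tau$.

Fix $L$ larger than this bound, and take $P>4L$ and $Z$ from Lemma 2.5. The function $Z_x/L+2(b_2+1)Z\in\mathcal M_P$ is at most $-1$ for $1\le\tau\le L$. For $L<\tau\le P/2$, it is at most
$$2b_2+1-2\mu+2(b_2+1)\Theta<0.$$
Being even, it is negative at every $\tau\ne0$. This gives a cycle with $r_n\equiv1$, a contradiction.

(b) By (a), $\sum_nD(x_n,x_{n-1})=0$ for every loop. Loops of periods two and three show that $D(u,x)=G(u)-G(x)$, where $G=D(\cdot,0)$. For a loop of period two, the absence of cycles gives $Z_x(1)\ge0$, so $G$ is monotone.

If the $x_n$ are the successive vertices of a regular $P$-gon, summation by parts gives
$$Z_x(\tau)=2c_{2\pi/P}(\tau)\sum_n\langle G(x_n),x_n-x_{n+1}\rangle.$$
The last sum must be nonnegative. Letting $P\to\infty$ and using both orientations, we see that $G$ has zero circulation around every circle.

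On any affine plane, the mollifications of the tangential part of $G$ have the same property, and hence have zero curl. Thus $G$ has zero circulation around every triangle. Consequently, $\kappa(x)=\int_0^1\langle G(tx),x\rangle\,dt$ satisfies $\kappa'=G$, and it is convex because $G$ is monotone.

Conversely, a Bregman term satisfies (1.3) with
$$V(p,x)=B_\kappa(p,x):=\kappa(p)-\kappa(x)-\langle\kappa'(x),p-x\rangle,$$
so (3.1) applies. □

*Remark 3.4.* Condition (D1) cannot be omitted from the implication (ii)$\Rightarrow$(iii) or from Theorem 3.3. On $\mathbb R^3$, let $\eta(v,u)=v-u+(u_1v_2-u_2v_1)e_3$. This mapping is antisymmetric and affine in $v$, as in [4]. Define $D$ by
$$\langle D(u,x),v-u\rangle=\langle\eta(u,x),\eta(v,u)\rangle.$$
Put $\ell_n=\eta(x_n,x_{n-1})/r_n$, block by block. Adding two consecutive inequalities (1.2) gives
$$r_{n+1}\bigl(\|\ell_{n+1}\|^2-\langle\ell_n,\ell_{n+1}\rangle\bigr)\le-\gamma\|x_{n+1}-x_n\|^2.$$
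Thus $\|\ell_n\|$ strictly decreases at every nontrivial step, and there is no cycle. However, $\sum_n\langle D(x_n,x_{n-1}),e_3\rangle=1$ on the loop $(0,e_1,e_2)$, so (2.3) fails for large multiples $p$ of $e_3$.

*Remark 3.5.* On a bounded set, the cycle may require varying step sizes. Take $X=[0,1]$ and
$$D(u,x)=(u-x)+8(u-x)^3+10^{-5}(u^2-x^2).$$
Condition (D1) holds. One step from $0$ to $1/2$, followed by a return in small steps, violates (2.3) for $p=1$.

For a loop in $X$ with mean $\bar x$, put $s_n=x_n-x_{n-1}$. From $\sum s_n^4=\sum x_n(s_n^3-s_{n+1}^3)$ and the Cauchy–Schwarz inequality, we get $\sum s_n^4\le9\sum(s_{n+1}-s_n)^2$. Consequently,
$$\begin{gathered}\frac1{2P}\sum_\tau Z_x(\tau)=\sum_nD(x_n,x_{n-1})(x_n-\bar x)\ge\sum_n\Bigl(\frac{s_n^2}2-8|s_n|^3\Bigr)\ge\sum_n\Bigl(\frac{s_n^2}4-64s_n^4\Bigr),\\ Z_x(1)\ge\sum_n\Bigl(\frac{(s_{n+1}-s_n)^2}2-4\cdot10^{-5}s_n^2\Bigr)\ge\sum_n\Bigl(\frac{s_n^4}{18}-4\cdot10^{-5}s_n^2\Bigr).\end{gathered}$$
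The first quantity plus $1152$ times the second is nonnegative. For a cycle with constant step size, its sum over the blocks would be negative by (2.5). So no such cycle exists.

We now apply the theorems to concrete terms. We call $D$ *universally convergent* if it has property (i) of Theorem 3.2.

**Corollary 3.6.** *Let $X=(a,b)\subset\mathbb R$, and let $D$ be a $C^2$ auxiliary term for which $g(t)=\partial_1D(t,t)$ is positive and nonconstant. Then $D$ is universally convergent if and only if*
$$\int_x^ug(t)\frac{t-a}{u-a}\,dt\le D(u,x)\le\int_x^ug(t)\frac{b-t}{b-u}\,dt,\quad\forall u,x\in X. \tag{3.11}$$
*A quotient containing an infinite endpoint is read as $1$.*

*Proof.* Apply (2.3) to one step from $x$ to $u$, followed by a return in steps whose size tends to zero. With $\kappa''=g$, this gives
$$D(u,x)(u-p)\ge\int_x^ug(t)(t-p)\,dt=B_\kappa(p,u)-B_\kappa(p,x). \tag{3.12}$$
Conversely, (3.12) is (1.3) with $V=B_\kappa$. Both sides of (3.12) are affine in $p$, and letting $p$ tend to the endpoints gives (3.11). If an endpoint is finite, affinity also gives the converse. If $X=\mathbb R$, then (3.11) says that $D$ is the Bregman term of $\kappa$, which satisfies (3.12). □

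**Corollary 3.7.** *Let $\phi\in C^3(0,\infty)$ satisfy $\phi'(1)=0$ and $\phi''(1)=1$. The term $D(u,x)=\phi'(u/x)$ of the divergence $\sum_ix_i\phi(u_i/x_i)$ is universally convergent if and only if*
$$1-\frac1t\le\phi'(t)\le\log t,\quad\forall t>0.$$
*If the upper bound fails, then there is a cycle with constant step size.*

*Proof.* Use (3.11) with $g(t)=1/t$, $a=0$, and $b=\infty$. For the last assertion, apply Theorem 3.3(a) with $\bar e=1$ to one step from $1$ to $t$, followed by a return in small steps. □

For the power kernels $\phi'(t)=(t^k-1)/k$, with $\log t$ at $k=0$, universal convergence thus holds exactly for $-1\le k\le0$. Pearson's $\chi^2$-divergence, which is the case $k=1$, has a cycle with constant step size.

The next term arises when the unknown occupies the second argument of a Bregman distance, as in [18].

**Corollary 3.8.** *Let $X$ be open, and let $\kappa\in C^4(X)$ have a positive definite Hessian and not be a quadratic polynomial. Then $D(u,x)=\kappa''(u)(u-x)$ is universally convergent if and only if $B_\kappa(p,\cdot)$ is convex for every $p\in X$.*

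*Proof.* Condition (D1) holds because $\kappa'''(q)(e,e,e)\ne0$ for some $q$ and $e$. As in (3.12), if (1.3) holds, then it holds with $V=B_\kappa$. Since
$$\langle D(u,x),u-p\rangle=\langle\nabla_uB_\kappa(p,u),u-x\rangle,$$
that inequality is the gradient inequality for $B_\kappa(p,\cdot)$. □

All regularity assumptions on $D$ disappear if it is used together with the entropy term.

**Corollary 3.9.** *Let $D$ be any auxiliary term on $X$. The term $((u,s),(x,t))\mapsto(D(u,x),\log(s/t))$ on $X\times(0,\infty)$ is universally convergent if and only if $D$ satisfies* (1.3).

*Proof.* The second component supplies (D1) and satisfies (2.3). Since it may be kept constant along a loop, the combined term satisfies (2.3) exactly when $D$ does. □

For the logarithmic-quadratic term $\nu(u-x)+\mu(x-x^2/u)$ of [8], with $\nu,\mu>0$, condition (3.11) reduces to $\nu\ge\mu$. This is therefore the exact threshold when that term is combined with the entropy. Its own metric is constant, and we do not determine the threshold when it is used alone.

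Finally, the viscosity step of [4, 19] does not enlarge the class in Corollary 3.6.

**Corollary 3.10.** *Let $D$ be as in Corollary 3.6. For a compact convex $C\subset X^N$, a contraction $f:C\to C$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$, let $u_n$ solve* (1.2) *with $x=x_{n-1}$ and $r=r_n$, and put*
$$x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)u_n.$$

(a) *If* (3.11) *holds and $\inf_nr_n>0$, then $\{x_n\}$ and $\{u_n\}$ converge to the solution of every solvable, strongly monotone GMEP on $C$.*

(b) *If* (3.11) *fails, then there are $N$, $C$, a solvable, strongly monotone GMEP, and periodic step sizes such that, for every $f$, the scheme has a nonconvergent orbit whenever $\sup_n\alpha_n$ is sufficiently small.*

*Proof.* (a) Let $p$ be the solution, and let $V$ be the sum of $B_\kappa$ over the blocks. On $C$, the function $V(p,\cdot)$ is Lipschitz and comparable to $\|\cdot-p\|^2$. As in (3.1), we obtain $(1+c)V(p,u_n)\le V(p,x_{n-1})$ for some $c>0$. Also $V(p,x_n)\le V(p,u_n)+O(\alpha_n)$. Both sequences therefore converge to $p$.

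(b) Take a cycle $\{z_n\}$ with step sizes $r_n$, and let $C$ be its convex hull. For small $\epsilon>0$, the vectors
$$w_n=-\frac1{r_n}D(z_n,z_{n-1})-\epsilon\sum_{k\ne n}\frac{z_n-z_k}{\|z_n-z_k\|}$$
still satisfy (2.5) at the points $z_n$. As in Lemma 2.3, choose a Lipschitz, strongly monotone $T$ with $T(z_n)=w_n$. Put
$$\Phi(w,u,v)=\langle w,v-u\rangle,\qquad\varphi(v,u)=\epsilon\sum_k\|v-z_k\|.$$
This is a strongly monotone mixed variational inequality on a compact convex set, so it is solvable.

The subdifferential of the norm at $0$ is the unit ball. Hence $z_n$ solves (1.2), with $r=r_n$, at every $x\in C$ such that $\|D(z_n,x)-D(z_n,z_{n-1})\|\le\epsilon r_n$. Start at $x_0=z_0$. If $\sup_n\alpha_n$ is small, induction shows that $u_n=z_n$ is admissible for every $n$. Since $\|x_n-z_n\|\to0$, the sequence $\{x_n\}$ does not converge. □
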